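# Exact Delay Factor of Frozen Budgets for Robust Continuous-Time Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Wu's extended robust counterpart of a continuous-time linear programming problem, a budget limits how many entries of each row may deviate from their nominal values. The published error bound comes from a dual solution that allocates this budget in the same way at all times. We show that, contrary to the published claim, this bound need not tend to zero, and we determine how good any bound of this kind can be. Suppose that the data are constant, that the matrices and the right-hand side are nonnegative, and that the kernel has $N$ scenarios with relative deviations at most $\delta$. Then the best bound obtained from $m$ time-independent allocations of the kernel budget on the horizon $T$ is at most the robust value on the horizon $DT$, where $D=N/(N-\delta(N-m))$. This factor is optimal for all $m<N$ and $0<\delta\le 1$: with any smaller factor, the robust value can be an arbitrarily small fraction of the bound. For $m=1$ and $\delta=1$, the factor $N$ is optimal for every choice of row sizes and budgets. The extremal instances have at least $N$ variables. For $p$ constraints, $q$ variables and a nondecreasing objective, we also prove that a factor $O(p^2q^4\ln(2pq))$ suffices, regardless of $N$ and of the magnitudes of the data.

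**Keywords:** bottleneck problems; budgeted uncertainty; continuous-time linear programming; error bounds; price of robustness

**MSC:** 90C17; 90C05; 90C48

## 1. Introduction

Bellman's bottleneck problem [1] describes an economy whose present activities are limited by what it has produced in the past. Following Tyndall [2] and Levinson [3], it is written as

$$
\max\ \int_0^T a^\top z(t)\,dt\quad\text{subject to}\quad Bz(t)\le c+\int_0^t Kz(s)\,ds,\quad z(t)\ge 0,
$$

where $B$ and the kernel $K$ are nonnegative $p\times q$ matrices. Wu [4] allowed the data to depend on time and to range over intervals. In [5], he added budgets in the sense of Bertsimas and Sim [6]: only $\gamma_i$ of the uncertain entries in row $i$ deviate, and the planner does not know which ones. A choice of the deviating kernel entries in all rows will be called a *scenario*, and $N$ will denote the number of scenarios.

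The computational procedure of [5] stops when an error bound $\varepsilon_n$, computed on $n$ subintervals, falls below a given tolerance. This bound comes from a dual solution in which the budget is *frozen*, meaning that each uncertain entry receives the same share of it at all times (see ([5], Equation (91))). Freezing is natural, since in the model the deviating entries do not change over time. We ask how accurate a frozen bound can be when the allocation is chosen as well as possible.

In terms of value, there is no guarantee. With constant data and two scenarios, every frozen bound can exceed the robust value by an arbitrarily large factor. In particular, the assertion $\varepsilon_n\to0$ in ([5], Theorem 3) is false.

In terms of time, there is an exact answer. Let $V(T)$ be the robust value on $[0,T]$, and let $W_m(T)$ be the best upper bound obtained by imposing $m$ frozen allocations of the kernel budget. Assume that the data are constant, that $c\ge0$, and that the relative deviations of the kernel are at most $\delta\le1$. We prove

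$$
V(T)\le W_m(T)\le V(DT),\qquad\text{where}\quad D=D(N,m,\delta)=\frac{N}{N-\delta(N-m)}. \tag{1}
$$

We call $D$ the *delay factor*. The main constructions show that it cannot be lowered for any $m<N$ and $0<\delta\le1$.

For $m=1$, the proof compares the robust planner with a planner who is told the scenario in advance. Even when entries can vanish completely, the robust planner needs at most $N$ times as long to reach the value that the informed planner can guarantee. The factor $N=\prod_i\binom{d_i}{\gamma_i}$ is optimal for every choice of budgets $\gamma_i$ and numbers $d_i$ of uncertain entries.

Since $N$ can be exponential in $p$ and $q$, one might expect exponential delays in small problems. For nondecreasing objectives, we prove that they do not occur. The delay is bounded by a polynomial in $p$ and $q$ alone.

Budgeted uncertainty in continuous time has also been studied by Bertsimas et al. [7], Ghate [8] and Ben-Gigi et al. [9], whose main concern is to derive and solve robust counterparts. In several neighboring settings, freezing loses nothing:

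- For a finite linear program with row-wise polyhedral uncertainty, one realization attains the robust value. This is an instance of the duality of Beck and Ben-Tal [10].
- For positive matrices with independent row uncertainty, one matrix attains the least asymptotic growth rate; see Nesterov and Protasov [11] and Kozyakin [12].
- For discounted Markov decision problems with rectangular uncertainty on an infinite horizon, stationary and time-varying uncertainty give the same value; see Nilim and El Ghaoui [13].

Awasthi et al. [14] bound the loss in value of static solutions for two-stage packing problems, which have no accumulation over time. The idea of measuring the lack of information by additional speed is borrowed from Kalyanasundaram and Pruhs [15]. We know of no earlier bound of the form (1), or of matching examples.

In Section 2, the frozen problems are defined. In Section 3, they are related to the dual problem of [5]. Inequality (1) is proved in Section 4, and its optimality in Section 5. The polynomial bound is derived in Section 6. In Section 7, the results are applied to $\varepsilon_n$.

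## 2. Robust Problems with Frozen Budgets

As in [5], nominal data carry the superscript $(0)$ and deviations carry a hat. Deviations are zero outside the sets of uncertain indices. We write $c$ for the worst-case right-hand side, and $I_i$ and $\gamma_i$ for the uncertain indices and the integer budget of row $i$ of the kernel. Inequalities and minima of vectors are componentwise. Except in Example 2, we assume the following.

**(A1)** The data do not depend on time. The arrays $B^{(0)},\widehat B,K^{(0)},\widehat K,\widehat a$ and $c$ are nonnegative, and $\widehat K\le\delta K^{(0)}$ for some $\delta\in[0,1]$. We put $\rho=1-\delta$.

**(A2)** Every column of $B^{(0)}$ has a positive entry.

For $x,z\in\mathbb R^q_+$, define

$$
\Phi_i(z)=\sum_jB^{(0)}_{ij}z_j+\max_{|A|=\gamma_i^{(B)}}\sum_{j\in A}\widehat B_{ij}z_j,\qquad
\psi(x)=\sum_ja^{(0)}_jx_j-\max_{|A|=\gamma^{(a)}}\sum_{j\in A}\widehat a_jx_j .
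$$

Each $\Phi_i$ is sublinear and nondecreasing, and $\psi$ is concave.

A *scenario* is a tuple $S=(S_1,\dots,S_p)$ with $S_i\subseteq I_i$ and $|S_i|=\gamma_i$. There are $N=\prod_i\binom{|I_i|}{\gamma_i}$ scenarios. An *allocation* is an element of

$$
\Theta=\Big\{\theta\in[0,1]^{p\times q}:\ \theta_{ij}=0\text{ for }j\notin I_i,\ \ \sum_j\theta_{ij}\le\gamma_i\text{ for all }i\Big\}.
$$

We identify each scenario with its indicator matrix in $\Theta$, and we put

$$
K^\theta_{ij}=K^{(0)}_{ij}-\theta_{ij}\widehat K_{ij},\qquad F(x)=\min_SK^Sx .
$$

Then $F(x)\le K^\theta x$ for every $\theta\in\Theta$. Since the sets $S_i$ are chosen independently, for each $x$ some scenario satisfies $K^Sx=F(x)$.

A *plan* is a function $z\in L^2([0,T],\mathbb R^q_+)$, and its *stock* is $x(t)=\int_0^tz(s)\,ds$. The robust counterpart (RCLP2) of [5] becomes

$$
V(T)=\sup\big\{\psi(x(T)):\ \Phi(z(t))\le c+F(x(t))\text{ for }t\in[0,T]\big\}. \tag{2}
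$$

A plan satisfying these constraints is called *robust*.

For a nonempty finite set $\Lambda\subseteq\Theta$, put $F_\Lambda(x)=\min_{\theta\in\Lambda}K^\theta x$. A plan is *$\Lambda$-feasible* if it satisfies (2) with $F_\Lambda$ in place of $F$, and $V_\Lambda(T)$ is the corresponding supremum. We write $V_\theta$ when $\Lambda=\{\theta\}$, and we define

$$
W_m(T)=\inf\{V_\Lambda(T):\ \Lambda\subseteq\Theta,\ 1\le|\Lambda|\le m\}\ \ge\ V(T).
$$

Only the kernel budget is frozen here. The uncertainty in $a$, $B$ and $c$ is still treated robustly.

The right-hand sides of the constraints are nonnegative. Therefore a plan may be set to zero on a null set, so it suffices to check the constraints almost everywhere. A plan may also be extended by zero, so $V$ is nondecreasing. By (A2) and Gronwall's inequality, feasible plans are bounded and all the values above are finite.

**Remark 1.** Our examples have a certain matrix $B$, whereas [5] requires nonempty sets of uncertain indices and a positive entry in each column of $\widehat B$. To meet these requirements, take $B^{(0)}=\widehat B=B/2$ with full budgets, so that $\Phi(z)=Bz$. Each certain kernel row, and each of the vectors $a$ and $c$, is given one uncertain index with deviation zero and budget one. This changes neither $N$ nor the values, and assumptions (A1)–(A4) of [5] then hold.

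## 3. Frozen Solutions of the Dual Problem

For constant data, the dual problem (DRCLP\*) of [5] minimizes $\sum_i\int_0^Tc_iw_i(t)\,dt$ subject to

$$
\sum_i\big(B^{(0)}_{ij}w_i(t)+\widehat B_{ij}v^{(2)}_{ij}(t)\big)-\sum_i\int_t^T\big(K^{(0)}_{ij}w_i(s)-\widehat K_{ij}v^{(3)}_{ij}(s)\big)\,ds\ \ge\ a^{(0)}_j-\widehat a_jv^{(1)}_j \tag{3}
$$

for all $j$ and $t$, together with

$$
\begin{gathered}
0\le v^{(1)}_j\le1,\qquad 0\le v^{(2)}_{ij}\le w_i,\qquad 0\le v^{(3)}_{ij}\le w_i,\\
\sum_jv^{(1)}_j\le\gamma^{(a)},\qquad\sum_jv^{(2)}_{ij}\le\gamma^{(B)}_iw_i,\qquad\sum_jv^{(3)}_{ij}\le\gamma_iw_i .
\end{gathered} \tag{4}
$$

A feasible solution is called *frozen* if $v^{(3)}_{ij}(t)=\theta_{ij}w_i(t)$ for some $\theta\in\Theta$ and all $i,j,t$.

**Proposition 1.** *The objective value of a frozen dual solution with allocation $\theta$ is at least $V_\theta(T)$, and hence at least $W_1(T)$.*

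**Proof.** Let $z$ be $\{\theta\}$-feasible. By (4),

$$
\psi(x(T))\le\sum_j\big(a^{(0)}_j-\widehat a_jv^{(1)}_j\big)x_j(T)
\quad\text{and}\quad
\sum_j\big(B^{(0)}_{ij}w_i+\widehat B_{ij}v^{(2)}_{ij}\big)z_j\le w_i\Phi_i(z).
$$

The integrand in (3) equals $K^\theta_{ij}w_i(s)$. Multiplying (3) by $z_j(t)$, summing, integrating and applying Fubini's theorem, we obtain

$$
\psi(x(T))\le\sum_i\int_0^Tw_i(t)\big[\Phi_i(z(t))-(K^\theta x(t))_i\big]\,dt\le\sum_i\int_0^Tc_iw_i(t)\,dt .\qquad\square
$$

## 4. Analytic Formula of the Delay Factor

We use the fixed point theorem of Fan [16] and Glicksberg [17]. It states that a set-valued map from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

The proof below runs all the frozen plans together, each on its own clock. A clock runs at full speed when its plan is protected against the currently worst scenario, and at speed $\rho$ otherwise. The fixed point places all the weight on plans that finish.

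**Theorem 1 (Delay Theorem).** *Assume (A1) and (A2). Let $1\le m\le N$, and let $D$ be given by (1). For every $T>0$,*

$$
W_m(T)\le\min_\Lambda V_\Lambda(T)\le V(DT),
$$

*where $\Lambda$ ranges over the sets of $m$ scenarios.*

**Proof.** The first inequality holds by definition. For the second, let $\mathcal L$ be the family of sets of $m$ scenarios, and put $H=DT$.

For each $\Lambda\in\mathcal L$, take a $\Lambda$-feasible plan $z^\Lambda$ on $[0,T]$. We may assume that it is a bounded Borel function satisfying its constraints everywhere. Extend it by zero, and let $\xi^\Lambda$ be its stock, which is Lipschitz. We shall construct a robust plan on $[0,H]$ whose final stock is a convex combination of the vectors $\xi^\Lambda(T)$. Since $\psi$ is concave and the plans $z^\Lambda$ are arbitrary, this will prove the theorem.

Let $\mathcal X$ be the set of pairs $(\beta,\mu)$ in which $\beta$ is a probability vector on $\mathcal L$ and $\mu$ is a measurable function from $[0,H]$ to the probability vectors on the scenarios. With the weak $L^2$ topology for $\mu$, this set is compact, convex and metrizable. For $(\beta,\mu)\in\mathcal X$, define

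$$
\alpha_\Lambda(t)=\rho+\delta\sum_{S\in\Lambda}\mu_S(t),\qquad
\tau_\Lambda(t)=\int_0^t\alpha_\Lambda(s)\,ds,\qquad
x(t)=\sum_\Lambda\beta_\Lambda\,\xi^\Lambda(\tau_\Lambda(t)).
$$

The functions $\tau_\Lambda$ are 1-Lipschitz, so weak convergence of $\mu$ implies uniform convergence of $\tau_\Lambda$. Hence $x$ depends continuously on $(\beta,\mu)$ in the uniform norm.

Assign to $(\beta,\mu)$ the set of all $(\beta',\mu')\in\mathcal X$ such that

$$
\beta'\ \text{maximizes}\ \sum_\Lambda\beta'_\Lambda\tau_\Lambda(H)
\qquad\text{and}\qquad
\mu'\ \text{minimizes}\ \int_0^H\sum_S\mu'_S(t)\,\mathbf 1^\top K^Sx(t)\,dt .
$$

Both criteria are jointly continuous and are linear in the primed variables. The map therefore has a closed graph and nonempty convex values. Let $(\beta,\mu)$ be a fixed point.

We first verify that the plan is robust. We have $K^Sx\ge F(x)$ for all $S$, with equality for some $S$. The minimality of $\mu$ therefore gives

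$$
\sum_S\mu_S(t)K^Sx(t)=F(x(t))\quad\text{a.e.} \tag{5}
$$

For $\xi\ge0$, we have $K^S\xi\ge F_\Lambda(\xi)$ when $S\in\Lambda$. For every $S$, we also have $K^S\xi\ge\rho K^{(0)}\xi\ge\rho F_\Lambda(\xi)$. Hence

$$
\sum_S\mu_S(t)K^S\xi\ge\alpha_\Lambda(t)F_\Lambda(\xi). \tag{6}
$$

By a change of variables, $x$ is the stock of the plan $z=\sum_\Lambda\beta_\Lambda\alpha_\Lambda\,z^\Lambda(\tau_\Lambda)$. Using the sublinearity of $\Phi$, the inequality $\alpha_\Lambda\le1$, and then (6) and (5), we obtain

$$
\Phi(z)\le\sum_\Lambda\beta_\Lambda\alpha_\Lambda\big[c+F_\Lambda(\xi^\Lambda(\tau_\Lambda))\big]
\le c+\sum_S\mu_SK^Sx=c+F(x)\quad\text{a.e.}
$$

It remains to identify the final stock. Each scenario belongs to a fraction $m/N$ of the sets in $\mathcal L$. The average of $\tau_\Lambda(H)$ over $\mathcal L$ is therefore $(\rho+\delta m/N)H=T$. Since $\beta$ is supported on the sets with the largest value of $\tau_\Lambda(H)$, we have $\tau_\Lambda(H)\ge T$ whenever $\beta_\Lambda>0$. Thus $x(H)=\sum_\Lambda\beta_\Lambda\xi^\Lambda(T)$. $\square$

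## 5. Optimality of the Delay Factor

Both constructions force the stock through $N$ successive ranges, one for each scenario. Each range has its own technology, which saturates at the top of that range. Each technology is much slower than the preceding one, but its range is much shorter on a logarithmic scale, so all ranges take the same time to cross. A robust plan is slowed in every range, whereas a frozen allocation can spend its budget only once.

Let $M$ be a large number. For $\ell=1,\dots,N$, put

$$
\lambda_\ell=M^{2(N-\ell)+1},\qquad X_0=1,\qquad X_\ell=e^{\lambda_\ell}X_{\ell-1},\qquad u_\ell=2(M\lambda_\ell)^3X_\ell .
$$

The examples are written in terms of stocks, which start at zero and whose nonnegative derivatives are the decision variables. The letter $C$ denotes constants, possibly different at each occurrence, that do not depend on $M$ or on the plan. The notation $o(1)$ refers to $M\to\infty$.

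**Lemma 1.** *Fix $\kappa,C>0$, $0<H<N/\kappa$ and $0<\eta<1$. The following holds for all sufficiently large $M$. Let $Y$ be continuous and nondecreasing on $[0,H]$, with $Y(0)=0$. Suppose that, for every $\ell$ and every $t_0$ with $Y(t_0)\le X_{\ell-1}$,*

$$
Y(t)\le M^CX_{\ell-1}\exp\big[(\kappa+C/M)\lambda_\ell(t-t_0)\big]\quad\text{for }t\in[t_0,H]. \tag{7}
$$

*Then $Y(H)<\eta X_N$.*

**Proof.** Suppose that $Y(H)\ge\eta X_N$. For large $M$, we have $\eta X_N>X_{N-1}$. For $0\le\ell<N$, let $t_\ell$ be the first time at which $Y=X_\ell$, and put $t_N=H$. Since $Y(t_\ell)\ge\eta X_\ell$ and $\lambda_\ell\ge M$, inequality (7) gives

$$
t_\ell-t_{\ell-1}\ge\frac{\lambda_\ell-C\ln M+\ln\eta}{(\kappa+C/M)\lambda_\ell}=\frac1\kappa-o(1).
$$

Summing over $\ell$ gives $H\ge N/\kappa-o(1)$, which is false for large $M$. $\square$

**Theorem 2.** *Let $1\le m<N$, $0<\delta<1$ and $0<\eta<1$. There are a horizon $T$ and an instance satisfying (A1) and (A2) such that*

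$$
W_m(T)>0\quad\text{and}\quad V\big((1-\eta)D(N,m,\delta)\,T\big)\le\eta\,W_m(T).
$$

*The instance has $q=N$, $p=N+1$ and a nondecreasing objective. Only one kernel row is uncertain, and it has $N$ uncertain entries and budget one.*

**Proof.** We maximize the final value of $y_N$ subject to

$$
\sum_\ell y_\ell'\le1+\sum_\ell\lambda_\ell y_\ell-\delta\max_\ell\lambda_\ell y_\ell,\qquad y'_\ell\le u_\ell\quad(\ell=1,\dots,N). \tag{8}
$$

Put $T_0=N-m+m/\rho$ and $T=(1+\eta)T_0$. Then $DT_0=N/\rho$, so

$$
H:=(1-\eta)DT=(1-\eta^2)N/\rho<N/\rho .
$$

*Robust plans.* Take a robust plan on $[0,H]$, put $Y=\sum_ky_k$, and fix $\ell$. For $k<\ell$, we have $y_k\le Hu_k\le M^CX_{\ell-1}$. For $k>\ell$ and large $M$, we have $\lambda_k\le\rho\lambda_\ell$. The maximum in (8) is at least $\lambda_\ell y_\ell$, and hence

$$
Y'\le M^CX_{\ell-1}+\rho\lambda_\ell Y .
$$

Gronwall's inequality gives (7) with $\kappa=\rho$. By Lemma 1, $V(H)\le\eta X_N$ for large $M$.

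*Frozen plans.* Let $\Lambda$ consist of at most $m$ allocations, regarded as vectors indexed by $\ell$. Put

$$
\bar\theta_\ell=\max_{\theta\in\Lambda}\theta_\ell,\qquad g_\ell=1-\delta\bar\theta_\ell\in[\rho,1].
$$

Then $\sum_\ell\bar\theta_\ell\le m$. We use $N$ consecutive phases. In phase $\ell$, only $y_\ell$ increases, according to

$$
y'_\ell=\rho X_{\ell-1}+g_\ell\lambda_\ell y_\ell ,
$$

and the phase ends when $y_\ell=X_\ell$.

This plan is $\Lambda$-feasible. The term $\rho X_{\ell-1}$ is supplied by the constant $1$ when $\ell=1$, and by the stock $y_{\ell-1}=X_{\ell-1}$ otherwise. Moreover, $y'_\ell\le2\lambda_\ell X_\ell\le u_\ell$. Phase $\ell$ lasts

$$
\frac{\ln(1+g_\ell\lambda_\ell e^{\lambda_\ell}/\rho)}{g_\ell\lambda_\ell}=\frac1{g_\ell}+o(1),
$$

uniformly in $\Lambda$. By convexity, $1/g_\ell\le1+\bar\theta_\ell(1/\rho-1)$. The total duration is therefore at most $T_0+o(1)$. For large $M$, this gives $W_m(T)\ge X_N$. $\square$

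The next construction treats $\delta=1$ and arbitrary budgets. Each technology now has a slow certain route and a fast uncertain route. Exactly one scenario disables a given fast route.

**Theorem 3.** *Let $1\le\gamma_i<d_i$ be integers for $i=1,\dots,r$, and put $N=\prod_i\binom{d_i}{\gamma_i}$ and $d=\sum_id_i$. Suppose either that $m=1$, or that $r=1$ and $1\le m<N$. For every $0<\eta<1$, there are a horizon $T$ and an instance satisfying (A1) and (A2) with $\delta=1$ such that*

$$
W_m(T)>0\quad\text{and}\quad V\big((1-\eta)(N/m)\,T\big)\le\eta\,W_m(T).
$$

*The instance has $q=N+d+r$, $p=q+1$ and a nondecreasing objective. It has $r$ uncertain kernel rows, the $i$th of which has $d_i$ uncertain entries and budget $\gamma_i$.*

**Proof.** Enumerate the scenarios as $S^1,\dots,S^N$, and regard each as a set of pairs $(i,j)$ with $i\le r$ and $j\le d_i$. The stocks are $y_\ell$, $s_{ij}$ and $h_i$. We maximize the final value of $y_N$ subject to

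$$
\sum_\ell y'_\ell\le1+\sum_\ell\lambda_\ell y_\ell+\sum_ih_i,\qquad y'_\ell\le u_\ell, \tag{9}
$$

$$
s'_{ij}\le\sum_{\ell:\,(i,j)\in S^\ell}(M\lambda_\ell)^3y_\ell, \tag{10}
$$

$$
h'_i\le\sum_js_{ij}-\max_{|A|=\gamma_i}\sum_{j\in A}s_{ij}. \tag{11}
$$

Only the rows (11) are uncertain. Put $T=(1+\eta)m$ and $H=(1-\eta)(N/m)T<N$.

*Robust plans.* Take a robust plan on $[0,H]$, put $Y=\sum_ky_k$, and fix $\ell$. As before, $y_k\le M^CX_{\ell-1}$ for $k<\ell$. For $k>\ell$, we have $M\lambda_k\le\lambda_\ell/M$. If $(i,j)\notin S^\ell$, then $y_\ell$ does not occur in (10). Applying the scenario $S^\ell$ in (11), we obtain

$$
\begin{aligned}
Y'&\le M^CX_{\ell-1}+\lambda_\ell Y+\sum_ih_i,\\
\sum_ih'_i&\le\sum_{(i,j)\notin S^\ell}s_{ij},\\
s'_{ij}&\le M^CX_{\ell-1}+\lambda_\ell^3Y/M^3\qquad\text{for }(i,j)\notin S^\ell .
\end{aligned}
$$

Consequently, the function

$$
P=Y+\lambda_\ell^{-1}\sum_ih_i+\lambda_\ell^{-2}\sum_{(i,j)\notin S^\ell}s_{ij}
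$$

satisfies

$$
P'\le M^CX_{\ell-1}+(1+d/M^3)\lambda_\ell P .
$$

If $Y(t_0)\le X_{\ell-1}$, then integrating (10) and (11) over $[0,t_0]$ gives $P(t_0)\le M^CX_{\ell-1}$. Since $Y\le P$, Gronwall's inequality gives (7) with $\kappa=1$. By Lemma 1, $V(H)\le\eta X_N$ for large $M$.

*Frozen plans.* Let $|\Lambda|\le m$. We say that $\theta$ *blocks* $\ell$ if $\theta_{ij}>1-1/d$ for all $(i,j)\in S^\ell$. An allocation blocks at most one index. Otherwise, some row $i$ would contain $\gamma_i+1$ such entries, whose sum would exceed $(\gamma_i+1)(1-1/d)\ge\gamma_i$. Hence at most $m$ indices are blocked by members of $\Lambda$.

Phase $\ell$ again raises $y_\ell$ from $0$ to $X_\ell$. At its start, the right-hand side of the first constraint in (9) is already at least $X_{\ell-1}$. Stocks that are not mentioned remain constant during the phase. There are two cases.

- Suppose that $\ell$ is blocked. We use $y'_\ell=X_{\ell-1}+\lambda_\ell y_\ell$. This is feasible and takes time $1+o(1)$.

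- Suppose that $\ell$ is not blocked. Since $m=1$ or $r=1$, there is a row $i$ such that every $\theta\in\Lambda$ satisfies $\theta_{ij}\le1-1/d$ for some $j$ with $(i,j)\in S^\ell$. We increase all stocks $s_{ij}$ of this row with $(i,j)\in S^\ell$ by a common amount $\tilde s$, and we increase $h_i$ by $\tilde h$. Starting from zero, these increments solve
$$
y'_\ell=X_{\ell-1}+\tilde h,\qquad\tilde s'=(M\lambda_\ell)^3y_\ell,\qquad\tilde h'=\tilde s/d .
$$
Then (10), the first constraint in (9), and the frozen versions of (11) hold. Put $\omega=M\lambda_\ell d^{-1/3}$, and measure $t$ from the start of the phase. We have $y_\ell'''=\omega^3y_\ell$, and
$$
y_\ell(t)=\frac{X_{\ell-1}}{\omega}\sum_{k\ge0}\frac{(\omega t)^{3k+1}}{(3k+1)!}\ge\frac{X_{\ell-1}}{3\omega}\big(e^{\omega t}-2\big).
$$
The inequality follows by expressing the series through the cube roots of unity. The phase thus lasts at most $\ln(2+3\omega e^{\lambda_\ell})/\omega=o(1)$. For large $M$, it lasts less than one unit of time, so $\tilde h\le(M\lambda_\ell)^3X_\ell$ and $y'_\ell\le u_\ell$.

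The total duration is at most $m+o(1)$, uniformly in $\Lambda$. For large $M$, this gives $W_m(T)\ge X_N$. $\square$

## 6. Polynomial Bound in the Dimension

The preceding examples use at least one variable for each scenario. We now show that, for nondecreasing objectives, a large delay requires a large dimension.

The first lemma is a version of a lemma of Goemans, used by Radzik [18] in the analysis of Newton's method for fractional optimization. We include its short proof.

**Lemma 2.** *For $\omega\in\mathbb R^Q$, the set $E=\{\langle\nu,\omega\rangle:\nu\in\{-2,\dots,2\}^Q\}$ meets at most $O(Q\ln(2Q))$ of the intervals $[2^r,2^{r+1})$ with $r\in\mathbb Z$.*

**Proof.** If $E$ meets at least $2R-1$ of these intervals, then it contains $R$ positive numbers, each at least twice the preceding one. Their $2^R$ subset sums are distinct. Each of them has the form $\langle\nu,\omega\rangle$ with $\nu\in\{-2R,\dots,2R\}^Q$. Hence $2^R\le(4R+1)^Q$, which gives the bound. $\square$

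We next replace sums by maxima. Let $b_{ij}$ be the value of $\Phi_i$ at the $j$th unit vector, and define

$$
g^S_i(x)=\max\Big\{c_i,\ \max_lK^S_{il}x_l\Big\},\qquad g_i(x)=\min_Sg^S_i(x),
$$

$$
G^S_j(x)=\min_{i:\,b_{ij}>0}\frac{g^S_i(x)}{b_{ij}},\qquad G_j(x)=\min_{i:\,b_{ij}>0}\frac{g_i(x)}{b_{ij}} .
$$

These functions are nondecreasing and Lipschitz. The function $g^S_i$ depends on $S$ only through $S_i$, and $g_i^S(\sigma x)\le\sigma g_i^S(x)$ for $\sigma\ge1$. Whether $G_j(x)$ vanishes depends only on the support of $x$. From $g^S_i(x)\le c_i+(K^Sx)_i\le(q+1)g^S_i(x)$, we obtain two facts.

**(F1)** A robust plan whose stock is at least $x$ may be continued by running the single activity $j$ at the rate $G_j(x)$.

**(F2)** Every $\{S\}$-feasible plan satisfies $z\le(q+1)G^S(x)$.

Fix $T>0$. In this section, we put

$$
L=pq(q+1)T\quad\text{and}\quad\lambda_k=2^k/L .
$$

Starting from the zero stock, choose an index $j$ with $x_j=0<G_j(x)$, run it at the rate $G_j(x)$ for time $T/q$, and repeat as long as possible. Within time $T$, this robust plan reaches a stock $x^*$ such that $G_j(x^*)>0$ implies $x^*_j>0$. Choose an integer $k_0\ge0$ with $G(x^*)\le\lambda_{k_0}x^*$.

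For a nondecreasing map $\mathcal T$ of $\mathbb R^q_+$ into itself, call $y$ a *supersolution* if $\mathcal T(y)\le y$. If a supersolution exists, then the infimum of all supersolutions is a fixed point, called the least fixed point (see Tarski [19]).

Put $U^{k_0}=(\infty,\dots,\infty)$. For $k=k_0,k_0-1,\dots,0$, define

$$
\mathcal T_k(y)=\min\{U^k,\,G(y)/\lambda_k\},\qquad y^k=\text{the least fixed point of }\mathcal T_k,\qquad U^{k-1}=\min\{U^k,\,e^{2^k}y^k\}.
$$

These definitions are valid, because $x^*$ is a supersolution for $k=k_0$ and $U^k$ is one for $k<k_0$. In particular, $y^{k_0}\le x^*$. Finally, put

$$
U=U^{-1}=\min_ke^{2^k}y^k .
$$

Let $\omega\in\mathbb R^Q$ list the base-two logarithms of the positive entries of the arrays $b/L$, $K^{(0)}$, $K^{(0)}-\widehat K$, $c$ and $U$. Then $Q\le5pq$.

**Lemma 3.** *The vectors $y^k$ have the following properties.*

*(i) We have $y^{k+1}\le y^k\le e^{2^{k+1}}y^{k+1}$ for $0\le k<k_0$, and $y^0\le U\le e\,y^0$. In particular, all these vectors have the same support $J$.*

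*(ii) We have $G_j(y^k)=\lambda_ky^k_j$ unless $y^k_j=U_j>0$.*

*(iii) For $j\in J$ and each $k$, we have $\log_2y^k_j=\langle\nu,\omega\rangle-hk$ for some $\nu\in\{-1,0,1\}^Q$ and $h\in\{0,\dots,q\}$.*

**Proof.** (i) By definition, $y^k\le U^{k-1}\le e^{2^k}y^k$ and $y^k\le U^k$. It therefore suffices to prove $y^{k+1}\le y^k$. Let $y=\min\{y^k,y^{k+1}\}$.

If $y_j=y^{k+1}_j$, then $\mathcal T_{k+1}(y)_j\le y_j$ by monotonicity. Otherwise, $y^k_j<y^{k+1}_j\le U^k_j$, so

$$
y_j=G_j(y^k)/\lambda_k\ge\mathcal T_{k+1}(y)_j .
$$

Thus $y$ is a supersolution of $\mathcal T_{k+1}$, which gives $y^{k+1}\le y\le y^k$.

(ii) Let $j\in J$. If $G_j(y^k)\ne\lambda_ky^k_j$, then $y^k_j=U^k_j\ge U_j\ge y^k_j>0$. Now let $j\notin J$. Since $U^{k_0}_j=\infty$, we have $G_j(y^{k_0})=0$. All the vectors $y^k$ have the same support, so $G_j(y^k)=0$ for every $k$.

(iii) Write $y=y^k$. Call $j\in J$ *terminal* if $y_j=U_j$, or if $\lambda_kb_{ij}y_j=c_i>0$ for some $i$. For $j,l\in J$, draw an arc from $j$ to $l$ if

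$$
\lambda_kb_{ij}y_j=K^S_{il}y_l>0\quad\text{for some }i\text{ and }S .
$$

Let $Z$ be the set of indices in $J$ from which no terminal index can be reached. Suppose that $Z$ is nonempty, and let $\tilde y$ be obtained from $y$ by multiplying its coordinates in $Z$ by $1-\epsilon$.

For $j\in Z$, part (ii) gives $i$ and $S$ with $\lambda_kb_{ij}y_j=g^S_i(y)>0$. Every term attaining the maximum in $g^S_i(y)$ has the form $K^S_{il}y_l$ with $l\in Z$. For small $\epsilon>0$, it follows that $G_j(\tilde y)\le\lambda_k\tilde y_j$. For $j\notin Z$, monotonicity gives $\mathcal T_k(\tilde y)_j\le\tilde y_j$. Hence $\tilde y$ is a supersolution smaller than $y$, which is impossible.

Every $j\in J$ therefore has a simple path to a terminal index. Multiply the equalities along this path and the terminal equality, using $\lambda_kb_{ij}=2^kb_{ij}/L$. The indices on the path are distinct, so each coordinate of $\omega$ is used at most once, and the factor $2^{-k}$ occurs at most $q$ times. $\square$

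**Lemma 4.** *There is a scenario $S$ such that every $\{S\}$-feasible plan on $[0,T]$ satisfies $x(T)\le U$.*

**Proof.** Choose a set $\mathcal K$ of at most $q$ indices such that $U=\min_{k\in\mathcal K}e^{2^k}y^k$. For $s\in[0,L]$, define

$$
\bar x(s)=\min_{k\in\mathcal K}e^{\lambda_ks}y^k\le U,\qquad\varphi_i(s)=\min_{k\in\mathcal K}e^{\lambda_ks}g_i(y^k).
$$

Either $\varphi_i$ vanishes identically, or $\ln\varphi_i$ is the lower envelope of at most $q$ lines. Altogether, the minimizing indices change at no more than $p(q-1)$ points. Hence $[0,L]$ contains an interval $[s_0,s_0+(q+1)T]$ on which each $\varphi_i$ has a fixed minimizing index $k_i$.

Choose $S_i$ so that $g^S_i(y^{k_i})=g_i(y^{k_i})$. For $s$ in this interval and every $k\in\mathcal K$,

$$
g^S_i(\bar x(s))\le e^{\lambda_{k_i}s}g_i(y^{k_i})\le e^{\lambda_ks}g_i(y^k).
$$

Therefore $G^S(\bar x(s))\le e^{\lambda_ks}G(y^k)$ for every $k\in\mathcal K$.

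Given $j$ and $s>0$ in the interval, let $k$ attain the minimum in $\bar x_j(s)$. Either $y^k_j=0$, or $y^k_j<\bar x_j(s)\le U_j$. In both cases, Lemma 3(ii) gives $G_j(y^k)=\lambda_ky^k_j$. Except at finitely many points, we thus have

$$
G^S_j(\bar x(s))\le\lambda_k\bar x_j(s)=\bar x'_j(s).
$$

Let $x$ be the stock of an $\{S\}$-feasible plan, and put

$$
f(t)=\max_j\big[x_j(t)-\bar x_j(s_0+(q+1)t)\big]^+ .
$$

By (F2), and because $G^S$ is nondecreasing and Lipschitz, $f(t)\le C\int_0^tf$ for some constant $C$. Gronwall's inequality gives $f=0$, so $x(T)\le U$. $\square$

**Lemma 5.** *Some robust plan reaches a stock of at least $U$ within time $O(p^2q^4\ln(2pq))\,T$, where the implied constant is absolute.*

**Proof.** A stock of at least $y^{k_0}$ is reached within time $T$. Suppose that the stock is at least $x$, where $y^{k+1}\le x\le y^k$ and $x\ne y^k$. Then $x$ is not a supersolution of $\mathcal T_k$, so some $j$ satisfies

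$$
x_j<\mathcal T_k(x)_j\le y^k_j .
$$

In particular, $j\in J$, $x_j>0$ and $G_j(x)>\lambda_kx_j$. By (F1), after a further time $1/\lambda_k$ we may replace $x_j$ by $\min\{2x_j,y^k_j\}$.

Put $\Delta_{kj}=\log_2(y^k_j/y^{k+1}_j)$. Repeating this step, we reach $y^0$ within time

$$
T+L\sum_{j\in J}\sum_{k=0}^{k_0-1}2^{-k}(1+\Delta_{kj}). \tag{12}
$$

Fix $j\in J$. By Lemma 3(i), $0\le\Delta_{kj}\le3\cdot2^k$. By Lemma 3(iii), there is an element $e_k$ of the set $E$ in Lemma 2 such that $|\Delta_{kj}-e_k|\le q(k+1)$. We divide the indices $k$ into two groups.

- The indices with $\Delta_{kj}\le2q(k+1)$ contribute at most $8q$ to $\sum_k2^{-k}\Delta_{kj}$.
- For the other indices, $\Delta_{kj}/2\le e_k\le\frac92\cdot2^k$. If $e_k\in[2^r,2^{r+1})$, then $k\ge r-2$ and $\Delta_{kj}\le2^{r+2}$. The indices belonging to one such interval therefore contribute at most $\sum_{k\ge r-2}2^{r+2-k}=32$.

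By Lemma 2, the inner sum in (12) is $O(pq\ln(2pq))$. Since $L=O(pq^2)T$, the time (12) is $O(p^2q^4\ln(2pq))\,T$.

Finally, run this plan three times in succession. The result is robust because $F$ is nondecreasing, and its final stock is at least $3y^0\ge U$. $\square$

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Assume (A1) and (A2), and suppose that $\psi$ is nondecreasing on $\mathbb R^q_+$, as is the case when $a^{(0)}\ge\widehat a$. For every $T>0$, there is a scenario $S$, independent of $\psi$, such that*

$$
W_1(T)\le V_S(T)\le V\big(C_0\,p^2q^4\ln(2pq)\,T\big).
$$

**Proof.** The scenario of Lemma 4 satisfies $V_S(T)\le\psi(U)$. The robust plan of Lemma 5 has value at least $\psi(U)$. $\square$

## 7. Error Bound and Examples

We now return to the bound $\varepsilon_n$ of [5]. Let $\mathrm{val}(\mathrm D_n)$ be the optimal value of the discretized dual problem. We use three facts from that paper.

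- The solution $\widehat{\mathbf y}^{(n)}$ of ([5], Proposition 7) is dual feasible. It is frozen by construction, with the allocation defined in ([5], Equation (91)).
- Its objective value is $\mathrm{val}(\mathrm D_n)+\varepsilon_n$, by ([5], Equation (117)).
- We have $\mathrm{val}(\mathrm D_n)\le V(T)$, by ([5], Equation (88)).

None of these facts depends on the claim that $\varepsilon_n\to0$. Together with Proposition 1, they give

$$
\varepsilon_n\ge W_1(T)-V(T)\quad\text{for every }n. \tag{13}
$$

The right-hand side of (13) is also a lower bound for the duality gap of any robust plan and any frozen dual solution.

**Corollary 1.** *For every $0<\delta<1$ and $A>0$, there are a horizon $T$ and an instance with constant data, two variables, two kernel scenarios and $\widehat K\le\delta K^{(0)}$ that satisfies the assumptions of [5] and for which $\varepsilon_n\ge A\cdot V(T)>0$ for every $n$.*

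**Proof.** Apply Theorem 2 with $N=2$ and $m=1$, where $\eta$ is so small that $(1-\eta)D\ge1$ and $1/\eta-1\ge A$. Then $0<V(T)\le\eta W_1(T)$. The result follows from Remark 1 and (13). $\square$

The failure of convergence does not require large coefficients.

**Example 1.** Let $0<\delta\le1$ and $T=1$. We maximize $x_3(1)$ subject to

$$
z_1\le1,\qquad z_2\le3x_1,\qquad z_3\le x_1+x_2-\delta\max\{x_1,x_2\}.
$$

All right-hand sides are nondecreasing in $x$. In the robust problem and in every frozen problem, it is therefore optimal to take $x_1=t$ and $x_2=3t^2/2$. Both functions have integral $1/2$, and they cross at $t=2/3$. The integral of their maximum is $1/2+2/27$. Hence

$$
V(1)=1-\frac\delta2-\frac{2\delta}{27},\qquad V_\theta(1)=1-\frac{\delta(\theta_{31}+\theta_{32})}2\ge1-\frac\delta2 .
$$

By (13), $\varepsilon_n\ge2\delta/27$ for every $n$. The procedure of [5] never stops on this instance when the tolerance is at most $2\delta/27$.

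The gap in [5] lies in the proofs of its Lemmas 2 and 3. They treat the budget share on each subinterval as interchangeable with its minimum over all subintervals. In Example 1, the worst scenario changes at $t=2/3$, and no constant share can follow this change. The example concerns $\varepsilon_n$ only. It does not contradict the convergence of the discretized values or the absence of a duality gap.

The last example shows that the upper bounds cannot be extended to time-dependent kernels.

**Example 2.** Let $k_1$ be the indicator function of $[0,1/2]$, and let $k_2=1-k_1$. We maximize the final value of $x_3$ subject to

$$
z_1\le1,\qquad z_2\le1,\qquad z_3\le k_1(t)x_1+k_2(t)x_2-\max\{k_1(t)x_1,\,k_2(t)x_2\}.
$$

Here $N=2$, and the robust value is zero on every horizon. On the other hand, every allocation satisfies

$$
V_\theta(1)=\frac{1-\theta_{31}}8+\frac{3(1-\theta_{32})}8\ge\frac18 .
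$$

Thus no finite delay factor exists.

## 8. Conclusions

A frozen budget does not give a convergent error bound for the extended robust counterpart, however the allocation is chosen and however fine the partition is. A convergent dual bound must, in general, allow the allocation to vary in time.

Under (A1) and (A2), frozen budgets retain a guarantee in terms of the horizon. For $m$ allocations, $N$ scenarios and relative deviation $\delta$, the optimal delay factor is $N/(N-\delta(N-m))$. For $m=1$ and $\delta=1$, it equals $N$ for every choice of row sizes and budgets.

Two questions remain open. First, for $\delta<1$, optimality is proved with one uncertain row of budget one. Other prescribed row sizes and budgets may admit a smaller factor. Second, for $m=1$, nondecreasing objectives and $p,q\le d$, Theorems 2 and 4 place the worst delay between $d-1$ and $O(d^6\ln d)$. The correct exponent is not determined here.

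## References

1. Bellman, R.E. *Dynamic Programming*; Princeton University Press: Princeton, NJ, USA, 1957.
2. Tyndall, W.F. A Duality Theorem for a Class of Continuous Linear Programming Problems. *J. Soc. Ind. Appl. Math.* **1965**, *13*, 644–666.
3. Levinson, N. A Class of Continuous Linear Programming Problems. *J. Math. Anal. Appl.* **1966**, *16*, 73–83.
4. Wu, H.-C. Robust Solutions for Uncertain Continuous-Time Linear Programming Problems with Time-Dependent Matrices. *Mathematics* **2021**, *9*, 885.
5. Wu, H.-C. Extended Form of Robust Solutions for Uncertain Continuous-Time Linear Programming Problems with Time-Dependent Matrices. *Axioms* **2022**, *11*, 211.
6. Bertsimas, D.; Sim, M. The Price of Robustness. *Oper. Res.* **2004**, *52*, 35–53.
7. Bertsimas, D.; Nasrabadi, E.; Paschalidis, I.C. Robust Fluid Processing Networks. *IEEE Trans. Autom. Control* **2015**, *60*, 715–728.
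8. Ghate, A. Robust Continuous Linear Programs. *Optim. Lett.* **2020**, *14*, 1627–1642.
9. Ben-Gigi, R.; Shindin, E.; Shtern, S. Partially Adaptive Robust Optimization for Uncertain Fluid Processing Networks. *arXiv* **2026**, arXiv:2610.25513.
10. Beck, A.; Ben-Tal, A. Duality in Robust Optimization: Primal Worst Equals Dual Best. *Oper. Res. Lett.* **2009**, *37*, 1–6.
11. Nesterov, Y.; Protasov, V.Y. Optimizing the Spectral Radius. *SIAM J. Matrix Anal. Appl.* **2013**, *34*, 999–1013.
12. Kozyakin, V. Hourglass Alternative and the Finiteness Conjecture for the Spectral Characteristics of Sets of Non-Negative Matrices. *Linear Algebra Appl.* **2016**, *489*, 167–185.
13. Nilim, A.; El Ghaoui, L. Robust Control of Markov Decision Processes with Uncertain Transition Matrices. *Oper. Res.* **2005**, *53*, 780–798.
14. Awasthi, P.; Goyal, V.; Lu, B.Y. On the Adaptivity Gap in Two-Stage Robust Linear Optimization under Uncertain Packing Constraints. *Math. Program.* **2019**, *173*, 313–352.
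15. Kalyanasundaram, B.; Pruhs, K. Speed Is as Powerful as Clairvoyance. *J. ACM* **2000**, *47*, 617–643.
16. Fan, K. Fixed-Point and Minimax Theorems in Locally Convex Topological Linear Spaces. *Proc. Natl. Acad. Sci. USA* **1952**, *38*, 121–126.
17. Glicksberg, I.L. A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points. *Proc. Am. Math. Soc.* **1952**, *3*, 170–174.
18. Radzik, T. Fractional Combinatorial Optimization. In *Handbook of Combinatorial Optimization*; Du, D.-Z., Pardalos, P.M., Eds.; Kluwer: Boston, MA, USA, 1998; Volume 1, pp. 429–478.
19. Tarski, A. A Lattice-Theoretical Fixpoint Theorem and Its Applications. *Pac. J. Math.* **1955**, *5*, 285–309.
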